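\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}

\title[A Simple Proof for the Doubly Robust Band]{A Simple Proof of the
Polynomial Accuracy of the Doubly Robust Uniform Confidence Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
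In this paper, we give a simple proof of the theorem of Lee, Okui and Whang
that approximates, with polynomially small error, the distribution of the
maximal deviation of a doubly robust estimator of the conditional average
treatment effect function. The existing proof quotes a coupling theorem for
suprema of empirical processes and Piterbarg's expansion for maxima of
Gaussian fields. Ours uses neither. A Lindeberg replacement leads directly to a
stationary Gaussian field, and the distribution function of its maximum
approximately solves a linear integral equation whose solution is the required
expansion. We also correct three points in the original statement and show that
each correction is necessary.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we give a simple proof of the main theorem of \citet{LOW},
henceforth LOW.\footnote{All references to LOW are to the October 2016 version
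of arXiv:1601.02801, in which the main theorem is Theorem 2.}
The setting is the potential outcome framework. A binary treatment $D$
determines which of two outcomes $Y_1$ and $Y_0$ is observed as $Y$, and $D$ is
independent of $(Y_1,Y_0)$ given a long vector of covariates $\bZ$. For a
subvector $\bX$ of $\bZ$ of dimension $d\le 3$, the conditional average
treatment effect function (CATEF) is
\[
g(\bx)\equiv\E[Y_1-Y_0\mid \bX=\bx].
\]
LOW estimate $g$ by smoothing a doubly robust score. Their theorem gives an
explicit approximation to the distribution of the largest studentized error
over a box. Its error is polynomial in the sample size, whereas that of the
Gumbel limit is logarithmic, and it yields a uniform confidence band without
resampling.

After linearizing the estimator, the proof in LOW relies on three outside
results. The coupling theorem of \citet{CCK14} gives a Gaussian field. An
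argument of \citet{GSV} replaces that field by a stationary one. The expansion
itself, with its polynomial error, is then quoted from
\citet[Theorem 14.3]{Pit} and \citet{KP}. We know of no simpler route in the
literature; the recent work of \citet{TJO} on marginal treatment effects takes
the same three steps.

Our proof needs none of these results and none of the lemmas of LOW. Its main
point is that the expansion solves a linear equation. Rice's formula expresses
the distribution function $F$ of the Gaussian maximum through the probability
that a high critical point is the global maximizer. Because the kernel has
compact support, this probability is, up to a very small error, $F$ again.
Gronwall's inequality does the rest. There is no division into blocks, no
second moment calculation and no Poisson approximation. The passage from the
data to the stationary field is a single Lindeberg replacement, which we prove
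in full. Beyond elementary facts, we quote three general tools: Bernstein's
inequality, the Borell--TIS inequality and Rice's formula. None of them is a
limit theorem.

The ingredients have a history. Counting global maximizers by Rice's formula is
the method of \citet[Theorem 3]{AW} and \citet{TTA}. These authors study the
tail of the maximum over a fixed set, and they also use the fact that a high
critical point is very likely to dominate its neighborhood. Separating a
neighborhood from an independent remainder is familiar from the Chen--Stein
method \citep{AGG}, which \citet{BH} apply to the high local maxima of the
planar Bargmann--Fock field. What we have not seen elsewhere is the closing of
the Aza\"is--Wschebor identity into an equation for $F$ on a growing set.
The method of \citet{Lin} was applied to smoothed maxima by \citet{Cha}, and the
stability of the weights used in Lemma \ref{lem-gauss} is an idea of
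\citet{CCK13,CCK14}. The linearization follows \citet{RW}. The normalization
that produces a stationary covariance is taken from \citet{GSV} and LOW; we
apply it to the data instead of the Gaussian field, which removes one step.

We prove the theorem for all dimensions and bandwidths covered by LOW and under
their moment condition. Their statement cannot be proved word for word,
however. A factor $(nh_n^d)^{1/2}$ is missing from the statistic. For $d=2,3$,
a polynomial factor printed outside an exponential belongs inside it. Finally,
the error must include the probability that the preliminary estimators miss
their assumed rates. Remarks \ref{rem-scale}--\ref{rem-op} show that the
statement is false without each of these corrections.

Section \ref{sec:est} recalls the estimator, and Section \ref{sec:informal}
explains the idea of the proof. Section \ref{sec:theory} states the theorem and
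relates it to the original one. Section \ref{sec:conc} concludes, and Appendix
\ref{sec:proofs} contains the complete proof.

\section{Doubly Robust Estimation of the CATEF}\label{sec:est}

We observe $n$ independent copies $\bW_i$ of $\bW\equiv(Y,D,\bZ)$.

\subsection{The Doubly Robust Score}
Let $\pi=\pi(\bZ,\theta)\in(0,1)$ and $\mu_j=\mu_j(\bZ,\theta)$ be parametric
models for $\E[D\mid\bZ]$ and $\E[Y_j\mid\bZ]$, and let $\hat\theta$ estimate a
true or pseudo-true value $\theta_0$. The score of \citet{RRZ} is
\[
\psi(\bW,\theta)\equiv\Big\{\mu_1+\frac{D(Y-\mu_1)}{\pi}\Big\}
-\Big\{\mu_0+\frac{(1-D)(Y-\mu_0)}{1-\pi}\Big\}.
\]
As in LOW, we maintain that at $\theta_0$ either $\pi$ or the pair
$(\mu_0,\mu_1)$ is correct. Given $\bZ$, the mean of the first bracket differs
from $\E[Y_1\mid\bZ]$ by $(\E[Y_1\mid\bZ]-\mu_1)(\E[D\mid\bZ]/\pi-1)=0$, and
the second bracket is similar. Hence
\[
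U\equiv\psi(\bW,\theta_0)-g(\bX)\quad\text{satisfies}\quad \E[U\mid\bX]=0 .
\]

\subsection{The Local Linear Estimator}
Let $\bK$ be a kernel on $\R^d$ and $h=h_n$ a bandwidth. Put $N\equiv nh^d$,
$q(\bz)\equiv(1,\bz^\top)^\top$ and $\bz_i\equiv(\bX_i-\bx)/h$. With
$\mathbf e_1$ the first unit vector, the estimator is
\begin{equation}\label{ghat}
\hat g(\bx)\equiv\mathbf e_1^\top\Sigma(\bx)^{-1}\frac1N\sum_{i=1}^n
q(\bz_i)\bK(\bz_i)\psi(\bW_i,\hat\theta),\qquad
\Sigma(\bx)\equiv\frac1N\sum_{i=1}^n q(\bz_i)q(\bz_i)^\top\bK(\bz_i).
\end{equation}
Given a standard error $\hat s(\bx)/\sqrt N$ and a box $\I$, the statistic of
interest is
\[
M_n\equiv\sup_{\bx\in\I}\sqrt N\,
\Big|\frac{\hat g(\bx)-g(\bx)}{\hat s(\bx)}\Big| .
\]

\section{An Informal Description of the Proof}\label{sec:informal}

This section fixes notation and gives the idea; the formal argument is in the
appendix. Let $f$ be the density of $\bX$, and define
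\[
v(\bx)\equiv\E[U^2\mid\bX=\bx]f(\bx),\qquad k\equiv\bK/\|\bK\|_2,\qquad
T\equiv h^{-1}\I .
\]
The proof has three steps.

\begin{enumerate}
\item The studentized error at $\bx=h\bs$ is close to
\begin{equation}\label{Gn}
G_n(\bs)\equiv\sum_{i=1}^n\xi_i(\bs),\qquad
\xi_i(\bs)\equiv\frac{U_i\,k(\bX_i/h-\bs)}{\sqrt{N v(\bX_i)}},\qquad\bs\in T,
\end{equation}
where $\xi_i(\bs)\equiv0$ if the kernel vanishes. Since $v$ is evaluated at
$\bX_i$, a change of variables shows that the centered field $G_n$ has an
exactly stationary covariance:
\begin{equation}\label{cov}
\E[G_n(\bs)G_n(\bs')]=\rho(\bs-\bs'),\qquad
\rho(\bs)\equiv\int k(\bz)k(\bz-\bs)\,d\bz .
\end{equation}

\item Replacing the $\xi_i$ by Gaussian summands, one at a time, turns $G_n$
into the centered Gaussian field $G$ with covariance $\rho$. It remains to find
\[
F(u)\equiv\PP\big(\max\nolimits_T|G|\le u\big).
\]

\item Let $\Lambda_n(y)$ be the approximate mean number of peaks of $|G|$ above
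$y$, so that peaks of height $y$ occur at rate $|\Lambda_n'(y)|$. Such a peak
is the global maximum if the field far from it stays below $y$. The far field is
independent of the peak, so this has probability close to $F(y)$. Thus
\[
1-F(u)\approx\int_u^\infty|\Lambda_n'(y)|\,F(y)\,dy,
\]
and the solution of this equation is $F=e^{-\Lambda_n}$.
\end{enumerate}

\section{Asymptotic Theory}\label{sec:theory}

The population counterpart of $\hat s^2(\bx)$ is
\begin{equation}\label{sn}
s_n^2(\bx)\equiv\frac{\E[U^2\bK^2((\bX-\bx)/h)]}{h^df^2(\bx)}
=\frac1{f^2(\bx)}\int v(\bx+h\bz)\bK^2(\bz)\,d\bz .
\end{equation}
We collect the errors of the two preliminary estimators in
\[
\Delta_n\equiv\sup_{\bx\in\I}|\hat s^2(\bx)-s_n^2(\bx)|
+\sqrt N\max_{i\le n}|\psi(\bW_i,\hat\theta)-\psi(\bW_i,\theta_0)| .
\]

\begin{assum}\label{ass}
The dimension $d$ is at most three, and the following hold.
\begin{enumerate}
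\item $\I$ is a product of $d$ compact intervals of positive length.
\item $f$ is bounded on $\R^d$, and is positive and of class $C^1$ on $\I$.
\item $\sup_{\bx}\E[U^4\mid\bX=\bx]<\infty$.
\item $g$ is of class $C^2$ on $\I$.
\item $\bK(\bz)=\prod_{j=1}^dK(z_j)$ for a symmetric, six times differentiable
kernel $K$ on $\R$ that vanishes outside $[-1,1]$ and integrates to one.
\item $h$ is a positive multiple of $n^{-\eta}$, where $1/(d+4)<\eta<1/(2d)$.
\item $\inf_n\inf_{\I}s_n>0$, and $v$ is Lipschitz.
\item $\Delta_n=O_p(n^{-c_1})$ for some $c_1>0$.
\end{enumerate}
\end{assum}

This is Assumption 1 of LOW, with their conditions (8) and (9) merged and with
the requirements we do not use, such as a bounded density for $U$, left out. We
keep two conventions on which their proof also relies. Smoothness on $\I$ means
smoothness on an open set containing $\I$. Also, $m_K\equiv\int z^2K(z)\,dz$ is
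nonzero, as it is for any nonnegative kernel, so that the limit of
$\Sigma(\bx)$ is invertible.

Let $\lambda\equiv-\int KK''/\int K^2=\int (K')^2/\int K^2>0$, let
$\mathrm{mes}$ denote Lebesgue measure, and let $a_n$ be the largest root of
\begin{equation}\label{an}
\mathrm{mes}(\I)\,h^{-d}\lambda^{d/2}(2\pi)^{-(d+1)/2}a_n^{d-1}e^{-a_n^2/2}=1 .
\end{equation}
Define the polynomial
\[
P_n(t)\equiv\sum_{m=0}^{\lfloor(d-1)/2\rfloor}
\frac{(-1)^m(d-1)!}{m!\,2^m(d-2m-1)!}\;a_n^{-2m}
\Big(1+\frac t{a_n^2}\Big)^{d-2m-1}.
\]
Fix any $c_0\in(0,c_1)$ and put $p_n\equiv\PP(\Delta_n>n^{-c_0})$, which tends
to zero by condition (8).

\begin{thm}\label{main}
Under Assumption \ref{ass}, there is $\kappa>0$ such that, uniformly for $t$ in
any bounded interval,
\begin{equation}\label{main-eq}
\Big|\PP\big(a_n[M_n-a_n]<t\big)
-\exp\Big(-2e^{-t-t^2/(2a_n^2)}P_n(t)\Big)\Big|\le p_n+O(n^{-\kappa}).
\end{equation}
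In particular, the error is polynomially small whenever the rate in condition
(8) holds outside an event of polynomially small probability.
\end{thm}

The next three remarks account for the differences between \eqref{main-eq} and
the display in LOW.

\begin{rem}\label{rem-scale}
LOW print $M_n/\sqrt N$ in place of $M_n$, although their confidence band has
the correct scaling. By Theorem \ref{main}, $M_n/\sqrt N\to0$ in probability,
so the probability as printed tends to one for every $t$.
\end{rem}

\begin{rem}\label{rem-inside}
Write $E_n=2e^{-t-t^2/(2a_n^2)}$. LOW print $e^{-E_n}P_n(t)$ where we have
$e^{-E_nP_n(t)}$. The two agree when $d=1$, the case used in their simulations
and application, because then $P_n=1$. When $d=2$ or $3$ and $t=1$, we have
$P_n(1)\ge1+a_n^{-2}$ and $E_n<1$. The printed expression then exceeds ours by
at least $e^{-1}a_n^{-2}$, which is of order $1/\log n$. It therefore fails to
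have polynomial error even for $\hat\theta=\theta_0$ and $\hat s=s_n$, for
which $p_n=0$.
\end{rem}

\begin{rem}\label{rem-op}
LOW have no term $p_n$. This is correct if their $O_p$ conditions are read as
in the last sentence of Theorem \ref{main}. With the usual meaning of $O_p$,
the term cannot be removed. To see this, let $\hat\theta=\theta_0$, let $M_n^0$
be the statistic computed with $s_n$, and let
$B_n=\{0\le a_n[M_n^0-a_n]<1/\log n\}$. By Theorem \ref{main}, $\PP(B_n)$ is of
exact order $1/\log n$. The choice $\hat s=(1+\one_{B_n})s_n$ satisfies
condition (8), with $p_n=\PP(B_n)$ for large $n$, and yet
$\PP(M_n<a_n)=\PP(M_n^0<a_n)+p_n$.
\end{rem}

\subsection{Critical values}
Let $\phi$ be the standard normal density, and let $H_0=1$, $H_1=y$,
$H_2=y^2-1$ and $H_3=y^3-3y$ be the Hermite polynomials, which satisfy
$(H_{d-1}\phi)'=-H_d\phi$. Define
\begin{equation}\label{Lambda}
\Lambda_n(y)\equiv2\,\mathrm{mes}(T)\Big(\frac{\lambda}{2\pi}\Big)^{d/2}
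H_{d-1}(y)\phi(y).
\end{equation}
Since $P_n(t)=a_n^{1-d}H_{d-1}(a_n+t/a_n)$, equation \eqref{an} gives
\begin{equation}\label{match}
\Lambda_n(a_n+t/a_n)=2e^{-t-t^2/(2a_n^2)}P_n(t).
\end{equation}
For $\alpha\in(0,1)$, let $c_\alpha$ be the largest root of
$\Lambda_n(c_\alpha)=-\log(1-\alpha)$. The right side of \eqref{match} tends to
$2e^{-t}$ and $\Lambda_n$ decreases on $[2,\infty)$, so
$c_\alpha=a_n+O(1/a_n)$. By Theorem \ref{main}, the band
$\hat g\pm c_\alpha\hat s/\sqrt N$ covers $g$ on $\I$ with probability within
$p_n+O(n^{-\kappa})$ of $1-\alpha$. For $d=1$, this is the band of LOW.

\section{Conclusion}\label{sec:conc}

We have derived the expansion behind the doubly robust uniform confidence band
from a Lindeberg replacement and a linear integral equation. The treatment
effect structure enters only through $\E[U\mid\bX]=0$ and condition (8), so the
proof also covers ordinary local linear regression. Two questions are left
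open. We have not tried to find the best exponent $\kappa$. We have also used
the compact support of the kernel to obtain exact independence, so the Gaussian
kernel, which Assumption 1 of LOW excludes as well, would need a further
argument.

\appendix

\section{Proofs}\label{sec:proofs}

Assumption \ref{ass} is in force and $n$ is large. The letters $c$ and $C$
denote positive constants that may change from line to line; $C$, but not $c$,
may depend on the interval for $t$. An event holds \emph{with high probability}
if it fails with probability $O(n^{-c})$. With
$\gamma\equiv(1-2\eta d)/8\in(0,1/8)$, condition (6) gives
\begin{equation}\label{rates}
N\asymp n^{1/2+4\gamma},\qquad n/N^2\asymp n^{-8\gamma},\qquad
\sqrt N h^2=O(n^{-c}),\qquad h^{-2}+h^{-d}\le Cn .
\end{equation}
We quote the following three results.

\smallskip\noindent
\emph{Bernstein's inequality} \citep[Chapter 2]{BLM}. A sum of independent
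centered variables, each bounded in absolute value by $B$, with total variance
at most $\sigma^2$, exceeds $y>0$ in absolute value with probability at most
$2\exp\{-y^2/(2\sigma^2+2By/3)\}$.

\smallskip\noindent
\emph{The Borell--TIS inequality} \citep[Theorem 2.1.1]{AT}. If $\zeta$ is a
centered Gaussian process with continuous paths on a compact metric space and
variances at most $\sigma^2$, then $m\equiv\E\max|\zeta|<\infty$ and
$\PP(\max|\zeta|>m+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$.

\smallskip\noindent
\emph{Rice's formula} \citep[Theorems 1 and 2]{AW}. Let $G$ be a stationary
Gaussian field on $\R^d$ with $C^3$ paths whose gradient has a density $p$, and
let $T$ be a compact box. For bounded Borel $w$ on $T\times C(T)$,
\[
\E\sum_{\bs\in T:\,\nabla G(\bs)=0}w(\bs,G)
=p(0)\int_T\E\big[\,|\det\nabla^2G(\bs)|\,w(\bs,G)\bigm|\nabla G(\bs)=0\big]\,d\bs,
\]
where the conditional law is given by Gaussian regression.\footnote{The formula
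is stated there for bounded continuous $w$. Both sides integrate $w$ against
finite Borel measures on a metric space, so it extends to Borel $w$. The
hypothesis that there is almost surely no degenerate critical point holds
automatically here; see \citet[Proposition 2.1]{AAL}.}

\smallskip
We begin with a bound that controls every stochastic remainder in the
linearization.

\begin{lem}\label{lem-max}
For $\bx\in\I$, let $w_\bx$ be a nonrandom Borel function, possibly depending
on $n$, that vanishes outside $\bx+[-h,h]^d$. Suppose that $|w_\bx|\le C$ and
$|w_\bx-w_{\bx'}|\le Cn|\bx-\bx'|$. Let $V_i=U_i$ for all $i$, or $V_i=1$ for
all $i$. Then, with high probability,
\[
\sup_{\bx\in\I}\Big|\sum_{i=1}^n\big\{V_iw_\bx(\bX_i)-\E[V_iw_\bx(\bX_i)]\big\}\Big|
\le\sqrt N\log n .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem-max}]
Replace $V_i$ by $V_i\one\{|V_i|\le\tau\}$, where $\tau=\sqrt N/\log n$. The
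probability that some $V_i$ changes is at most $Cn\tau^{-4}=O(n^{-c})$, and the
mean of the sum changes by at most $CN\tau^{-3}=o(1)$. The new summands are
bounded by $C\tau$ and have total variance at most $CN$. By Bernstein's
inequality, their centered sum at a given $\bx$ exceeds $\frac12\sqrt N\log n$
in absolute value with probability at most $2e^{-c\log^2n}$. Take a union bound
over an $n^{-3}$-net of $\I$ with $O(n^{3d})$ points. Moving $\bx$ to the
nearest point of the net changes the sum by at most $Cn^2\tau n^{-3}=o(1)$.
\end{proof}

\begin{lem}\label{lem-lin}
Outside an event of probability at most $p_n+O(n^{-c})$, we have
$|M_n-\max_T|G_n||\le n^{-c}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem-lin}]
We work on the event that $\Delta_n\le n^{-c_0}$ and that the finitely many
applications of Lemma \ref{lem-max} below succeed. All bounds are uniform in
$\bx\in\I$. By \eqref{sn}, $f^2s_n^2=\|\bK\|_2^2\,v+O(h)$ on $\I$. Conditions
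(2) and (7) then show that $v\ge c$ on a neighborhood of $\I$, so $v^{-1/2}$ is
bounded and Lipschitz there. Moreover,
\begin{equation}\label{shat}
f(\bx)\hat s(\bx)=\|\bK\|_2\,v(\bx)^{1/2}+O(n^{-c}).
\end{equation}
Lemma \ref{lem-max}, applied to the entries of $qq^\top\bK$, $|\bK|$ and
$q\bK$, gives
\begin{gather*}
\Sigma(\bx)=f(\bx)\,\mathrm{diag}(1,m_K,\dots,m_K)+O(n^{-c}),\\
\frac1N\sum_i|\bK(\bz_i)|=O(1),\qquad
\frac1{\sqrt N}\sum_iq(\bz_i)\bK(\bz_i)U_i=O(\log n).
\end{gather*}
Whenever $\bK(\bz_i)\ne0$, Taylor's theorem and \eqref{rates} give
\[
\psi(\bW_i,\hat\theta)=g(\bx)+h\nabla g(\bx)^\top\bz_i+U_i+O(N^{-1/2}n^{-c}).
\]
In \eqref{ghat}, the first two terms contribute exactly $g(\bx)$. Using
\eqref{shat}, we obtain
\[
\sqrt N\,\frac{\hat g(\bx)-g(\bx)}{\hat s(\bx)}
=\sum_i\frac{U_i\,k(\bz_i)}{\sqrt{Nv(\bx)}}+O(n^{-c})
=G_n(\bx/h)+\frac h{\sqrt N}\sum_iU_iw_\bx(\bX_i)+O(n^{-c}),
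\]
where $w_\bx(\bX_i)=h^{-1}\{v(\bx)^{-1/2}-v(\bX_i)^{-1/2}\}k(\bz_i)$. This
weight is bounded and is $Ch^{-2}$-Lipschitz in $\bx$. By Lemma \ref{lem-max},
the middle term is $O(h\log n)$.
\end{proof}

We next compare $G_n$ with the centered stationary Gaussian field $G$ on $\R^d$
whose covariance is $\rho$. Since $k\in C^5$ has compact support,
$\rho\in C^{10}$, and we may take $G$ to have $C^3$ paths. Recall that
$F(u)=\PP(\max_T|G|\le u)$.

\begin{lem}\label{lem-gauss}
Uniformly in $u\in\R$,
\[
F(u-n^{-c})-O(n^{-c})\le\PP\big(\max\nolimits_T|G_n|\le u\big)
\le F(u+n^{-c})+O(n^{-c}).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem-gauss}]
Covering $T$ by $O(h^{-d})$ unit cubes and using the Borell--TIS inequality, we
see that $\E\max_T|G|^4$ and $\E\max_T|\nabla G|$ are at most $Ch^{-d}$. The
triangle inequality gives $\E\max_T|\nabla G_n|\le Cn$. Let $T'\subset T$ be an
$n^{-3}$-net with $O(n^{4d})$ points, and let $\|\cdot\|$ be the maximum norm
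on $\R^{T'}$. By Markov's inequality, $\|G_n\|$ and $\|G\|$ are within $1/n$ of
the corresponding maxima over $T$ with high probability.

Put $\beta=n^\gamma$ and $\varepsilon=\beta^{-1/2}$. For $x\in\R^{T'}$, define
\[
\Psi(x)=\Psi_u(x)\equiv e^{-S(x)},\qquad
S(x)\equiv2e^{-\beta u}\sum_{\bs\in T'}\cosh(\beta x_\bs).
\]
Since $e^{\beta(\|x\|-u)}\le S(x)\le Cn^{4d}e^{\beta(\|x\|-u)}$,
\begin{equation}\label{sandwich}
\one\{\|x\|\le u-\varepsilon\}-1/n\le\Psi_u(x)
\le\one\{\|x\|\le u+\varepsilon\}+1/n .
\end{equation}
It therefore suffices to show that $\E\Psi_u(G_n)-\E\Psi_u(G)=O(n^{-c})$
uniformly in $u$.

Let $\omega_\bs(x)$ be proportional to $\cosh(\beta x_\bs)$, with
$\sum_\bs\omega_\bs(x)=1$. For a direction $y\in\R^{T'}$, put
$m_j=\beta^j\sum_\bs\omega_\bs(x)|y_\bs|^j$. The derivatives of $S$ in this
direction satisfy $|S^{(j)}|\le Sm_j$, and those of $\Psi$ are
\[
\Psi'=-S'e^{-S},\qquad\Psi''=\{(S')^2-S''\}e^{-S},\qquad
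\Psi'''=\{3S'S''-(S')^3-S'''\}e^{-S}.
\]
Jensen's inequality and the boundedness of $S^je^{-S}$ give
$|\Psi^{(j)}|\le Cm_j$ for $j=1,2,3$. It follows that
\begin{equation}\label{taylor}
\big|\Psi(x+y)-\Psi(x)-\Psi'(x)-\tfrac12\Psi''(x)\big|
\le C\beta^3\sum_\bs\omega_\bs(x)|y_\bs|^3+C\beta^4\|y\|^4 .
\end{equation}
Indeed, if $\beta\|y\|\le1$, then $\omega_\bs\le e^2\omega_\bs(x)$ on the
segment from $x$ to $x+y$, and Taylor's theorem gives the first term. If
$\beta\|y\|>1$, each of the four terms on the left is at most
$C\beta^4\|y\|^4$.

Let $\zeta_1,\dots,\zeta_n$ be independent copies of $G/\sqrt n$, independent
of the data. Their sum has the law of $G$, and by \eqref{cov} each has the same
mean and covariance as $\xi_i$. Apply \eqref{taylor} at
$x=\sum_{j<i}\xi_j+\sum_{j>i}\zeta_j$, once with $y=\xi_i$ and once with
$y=\zeta_i$. Since $x$ is independent of both, the terms of order at most two
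have equal expectations. Summing over $i$, we find
\begin{align*}
|\E\Psi(G_n)-\E\Psi(G)|
&\le Cn\sum_{y\in\{\xi_1,\zeta_1\}}
\Big(\beta^3\max_\bs\E|y_\bs|^3+\beta^4\,\E\|y\|^4\Big)\\
&\le Cn\beta^3\big(h^dN^{-3/2}+n^{-3/2}\big)
+Cn\beta^4\big(N^{-2}+h^{-d}n^{-2}\big).
\end{align*}
By \eqref{rates}, this is $O(n^{\gamma-1/4}+n^{-4\gamma})=O(n^{-c})$.
\end{proof}

The last lemma is the expansion for which LOW cite \citet{Pit} and \citet{KP}.
Fix $t_0>1$ and put $u_n\equiv a_n-t_0/a_n$. From \eqref{an} and \eqref{match},
\begin{equation}\label{un}
u_n^2\sim2\eta d\log n,\qquad h^{-d}e^{-u_n^2/2}\le C,\qquad\Lambda_n(u_n)\le C .
\end{equation}

\begin{lem}\label{lem-ode}
Uniformly in $u\ge u_n$, we have $F(u)=e^{-\Lambda_n(u)}+O(n^{-c})$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem-ode}]
The function $\rho$ is even, with $\rho(0)=1$ and $\nabla^2\rho(0)=-\lambda I$.
It vanishes, with its derivatives, outside $Q\equiv(-2,2)^d$. No nontrivial
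translate of $k$ equals $\pm k$, so $|\rho|<1$ away from the origin by the
Cauchy--Schwarz inequality. Hence, for some $b>0$,
\begin{equation}\label{gap}
|\rho(\bz)|\le1-b|\bz|^2\qquad(\bz\in Q).
\end{equation}

\emph{Step 1: Counting global maximizers.}
Let $\mathcal N$ be the number of $\bs\in T$ such that $\nabla G(\bs)=0$,
$|G(\bs)|>u$, and $|G|\le|G(\bs)|$ on $T\setminus\{\bs\}$. Let $\mathcal N'$ be
the same count with the last inequality strict. Then
\begin{equation}\label{count}
\mathcal N'\le\one\{\max\nolimits_T|G|>u\}
\le\mathcal N+\one\{\max\nolimits_{\partial T}|G|>u\}.
\end{equation}
The boundary $\partial T$ is covered by $O(h^{1-d})$ unit cubes. By the
Borell--TIS inequality and \eqref{un}, the last event has probability at most
$Ch^{1-d}e^{-(u_n-C)^2/2}\le Che^{Cu_n}=O(n^{-c})$.

Fix $\bs\in T$. The variables $G(\bs)$ and $\nabla G(\bs)$ are independent,
with covariances $1$ and $\lambda I$. Both are independent of the regression
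residual
\[
R(\bz)\equiv G(\bs+\bz)-G(\bs)\rho(\bz)+\lambda^{-1}\nabla G(\bs)^\top\nabla\rho(\bz),
\]
whose law depends on neither $\bs$ nor $n$. It satisfies $R(0)=0$,
$\nabla R(0)=0$ and
\[
\Gamma\equiv\nabla^2R(0)=\nabla^2G(\bs)+\lambda G(\bs)I .
\]
Given $G(\bs)=y$ and $\nabla G(\bs)=0$, the field $G(\bs+\cdot)$ is distributed
as $y\rho+R$, whose Hessian at the origin is $-A_y$, where
$A_y\equiv\lambda yI-\Gamma$. Rice's formula and the symmetry $G\mapsto-G$ give
\begin{equation}\label{rice}
\E\mathcal N=\frac2{(2\pi\lambda)^{d/2}}\int_T\int_u^\infty J(\bs,y)\phi(y)\,dy\,d\bs,
\end{equation}
where
\[
J(\bs,y)\equiv\E\Big[|\det A_y|\,
\one\big\{|y\rho+R|\le y\text{ on }(T-\bs)\setminus\{0\}\big\}\Big].
\]
The same formula holds for $\mathcal N'$, with a strict inequality in $J$.

\emph{Step 2: Evaluating $J$.}
We claim that, uniformly in $\bs\in T$ and $y\ge1$,
\begin{equation}\label{key}
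J(\bs,y)=\lambda^dH_d(y)F(y)+O(e^{-cy^2}).
\end{equation}
Let $L$ be the largest operator norm of $\nabla^2R$ on $\bar Q$, and let
$M^{\bs}$ be the maximum of $|G|$ over the compact set $T\setminus(\bs+Q)$.
Suppose that $L\le by$. Then \eqref{gap} and Taylor's theorem give
\[
|y\rho(\bz)+R(\bz)|\le y-\tfrac12by|\bz|^2\qquad(\bz\in Q).
\]
So the constraint in $J$ holds strictly on $Q\setminus\{0\}$, and
$\det A_y\ge0$ because the origin is a local maximum. Outside $Q$, we have
$y\rho+R=G(\bs+\cdot)$. Thus, when $L\le by$, the random variable in the
definition of $J$ equals $\det A_y\,\one\{M^{\bs}\le y\}$. The Borell--TIS
inequality gives $\PP(L>by)\le Ce^{-cy^2}$, and $\E(\det A_y)^2\le Cy^{2d}$.
By the Cauchy--Schwarz inequality,
\[
J(\bs,y)=\E\big[\det A_y\,\one\{M^{\bs}\le y\}\big]+O(e^{-cy^2}).
\]

The matrix $\Gamma$ is uncorrelated with, and hence independent of, the field
outside $\bs+Q$. The expectation is therefore
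$\E[\det A_y]\,\PP(M^{\bs}\le y)$. For the second factor, the Borell--TIS
inequality gives
\[
0\le\PP(M^{\bs}\le y)-F(y)\le\PP\big(\max\nolimits_{\bar Q}|G|>y\big)\le Ce^{-cy^2}.
\]
For the first factor, expand the determinant in the principal minors of
$\Gamma$. Those of odd order have mean zero. Those of order two have mean
$-\lambda^2$, because for $i\ne j$,
\[
\E[\Gamma_{ii}\Gamma_{jj}]=\partial_i^2\partial_j^2\rho(0)-\lambda^2,\qquad
\E[\Gamma_{ij}^2]=\partial_i^2\partial_j^2\rho(0).
\]
As $d\le3$, we get
$\E\det A_y=\lambda^d\{y^d-\binom d2y^{d-2}\}=\lambda^dH_d(y)$, which proves
\eqref{key}. In the strict version, $\PP(M^{\bs}<y)$ replaces
$\PP(M^{\bs}\le y)$. For each $\bs$, these differ for at most countably many
$y$, which does not affect the integral in \eqref{rice}.

\emph{Step 3: Solving the equation.}
Insert \eqref{key} in \eqref{rice}. By \eqref{un}, the remainder contributes at
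most $Ch^{-d}e^{-u_n^2/2}e^{-cu_n^2}=O(n^{-c})$. By \eqref{Lambda}, the
coefficient of $F(y)$ is $-\Lambda_n'(y)$, which is positive for $y\ge u_n$.
Both $\E\mathcal N$ and $\E\mathcal N'$ have this expansion, so \eqref{count}
yields
\[
1-F(u)=\int_u^\infty|\Lambda_n'(y)|\,F(y)\,dy+O(n^{-c})
\]
uniformly in $u\ge u_n$. The function $e^{-\Lambda_n}$ satisfies the same
equation with no remainder. Hence $\delta\equiv|F-e^{-\Lambda_n}|$ is bounded
and satisfies $\delta(u)\le Cn^{-c}+\int_u^\infty|\Lambda_n'|\,\delta$ on
$[u_n,\infty)$. Gronwall's inequality gives
$\delta(u)\le Cn^{-c}e^{\Lambda_n(u)}$, and $\Lambda_n(u)\le C$ by \eqref{un}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $|t|\le t_0-1$ and $u=a_n+t/a_n$. By Lemmas \ref{lem-lin} and
\ref{lem-gauss},
\[
F(u-n^{-c})-p_n-O(n^{-c})\le\PP(M_n<u)\le F(u+n^{-c})+p_n+O(n^{-c}).
\]
The points $u\pm n^{-c}$ lie in $[u_n,2a_n]$, where $\Lambda_n\ge0$ and, by
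\eqref{un}, $|\Lambda_n'|\le Ca_n^d\le C(\log n)^{d/2}$. Lemma \ref{lem-ode}
therefore gives $F(u\pm n^{-c})=e^{-\Lambda_n(u)}+O(n^{-\kappa})$ for some
$\kappa>0$ that does not depend on $t_0$. In view of \eqref{match}, this is
\eqref{main-eq}.
\end{proof}

\end{document}
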